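# Grouping pursuit when there are no groups

Claude

*Autonomous unpublished manuscript*

## Summary

Grouping pursuit fuses regression coefficients through a truncated pairwise penalty, and its theory assumes that well-separated groups exist. We ask what the criterion reports when the coefficients have a density instead. For orthonormal designs and a small truncation level, the answer depends on one local quantity θ, the product of the regularization parameter, the dimension and the density. Below θ = 1/4 the global minimizer leaves the coefficients essentially in place. Above 1/4 it cuts them into a locally periodic array of isolated clusters with an explicit period. Above 1/2 each cluster is exactly one group. This gives an asymptotic formula for the number of spurious clusters, which lie farther apart where the data are denser. When θ exceeds 1/4 everywhere, it also shows that the nonconvex problem is solved exactly in quadratic time. The source of these results is a finite-sample identity that assigns a price to each failure of transitivity among the fitted values. For general bounded-range concave penalties we find the exact threshold at which gaps first open. It is never below that of the truncated penalty.

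**Keywords:** Crystallization; global minimizer; nonconvex fusion; phase transition; spurious clusters

## 1 Introduction

A fusion penalty is used when many regression coefficients are suspected to share a value. The suspicion can be wrong, since the effects may simply be spread over a range. To interpret a fitted grouping, one needs to know what the method produces in that case.

Take the model $Y=X\beta^0+\varepsilon$ with $X^TX=nI_p$. Let $z=X^TY/n$, labeled so that $z_1\le\dots\le z_p$. Up to a constant, the criterion of Shen and Huang (2010) is

$$S(\beta)=\frac12\sum_{j=1}^p(\beta_j-z_j)^2+\lambda_1\sum_{i<j}G(\beta_j-\beta_i),\qquad G(u)=\min(|u|,\lambda_2).\tag{1}$$

Our question is what a global minimizer of (1) looks like when the $z_j$ follow a density $f$.

Shen and Huang analyze true groups that are more than $3\lambda_2/2$ apart. Pan, Shen and Liu (2013) carry the penalty over to cluster analysis. Ma and Huang (2017) study its SCAD and MCP versions and show that a local minimizer recovers separated groups. Stokell, Shah and Tibshirani (2021) discuss the difficulty of optimizing such all-pairs criteria, and obtain global results by changing the penalty. The closest work is Radchenko and Mukherjee (2017), who find the population limit for the convex case $\lambda_2=\infty$. There a continuous unimodal density produces no split into two parts of appreciable size. We know of no published counterpart for a nonconvex penalty.

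Truncation changes the picture completely. Put $\theta=p\lambda_1f(x)$. We prove that near $x$ the minimizer has no gaps if $\theta<1/4$, whereas for $\theta>1/4$ it consists of clusters repeating with period $a(\theta)\lambda_2$, where

$$a(\theta)=\begin{cases}\dfrac{3}{2(1-\theta)},&1/4<\theta\le1/2,\\[2mm] 6\theta,&\theta\ge1/2.\end{cases}\tag{2}$$

The conclusion holds for every cluster, and the modes of $f$ play no role. The transition at 1/4 is discontinuous.

Periodicity of minimizers is known in physics as crystallization. It has been proved for other energies by, among others, Sütő (2011), Bourne, Peletier and Theil (2014), and De Luca et al. (2026). For $\theta>1/2$ we borrow two devices from that field: the equivalence of one-dimensional Coulomb energy with squared displacement (Kunz, 1974), and the smearing of charges (Lieb and Narnhofer, 1975). For $1/4<\theta\le 1/2$ we use a counting identity particular to (1).

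Section 2 solves the equally spaced case, and Section 3 gives an algorithm. Section 4 treats general densities and penalties. Examples and discussion follow in Sections 5 and 6, and the proofs are in Section 7.

## 2 Grouping pursuit without groups

### 2.1 Links, clusters and groups

Given $\beta$, call $i\ne j$ *linked* if $|\beta_i-\beta_j|<\lambda_2$. A *cluster* is a connected component of the graph of links. It is *complete* if all its pairs are linked. A *group* is a maximal set of equal coordinates. Let $l_i$ and $r_i$ count the smaller and the larger indices linked to $i$, and put $m_i=l_i+r_i+1$. Write $\bar z_C$ for the mean of $z$ over a set $C$.

Some results allow $G$ in (1) to be replaced by

$$G_\mu(u)=\int\min(|u|,\lambda_2s)\,\mu(ds),$$

where $\mu$ is a probability measure on $(0,1]$ whose support contains 1. These are the concave penalties that have unit slope at zero and become flat at $\lambda_2$. The point mass at 1 gives $G$. The uniform law on $(0,1]$ gives the shape of MCP (Zhang, 2010), and a uniform law on $[\alpha,1]$ gives that of SCAD (Fan and Li, 2001).

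**Lemma 1.** *For any $\mu$, every global minimizer $\hat\beta$ is nondecreasing and satisfies $(\hat\beta_i-z_i)^2\le2\lambda_1\lambda_2m_i$.*

### 2.2 Equally spaced coefficients

Let $N$ count the triples $i<j<k$ in which $j$ is linked to both $i$ and $k$, but $i$ is not linked to $k$. For nondecreasing $\beta$, $N=0$ exactly when all clusters are complete.

**Theorem 1 (Exact solution).** *Let $z_{j+1}-z_j=\delta>0$ for all $j$. For every nondecreasing $\beta$,*

$$S(\beta)=\lambda_1\lambda_2\binom p2+\frac12\sum_i\{\beta_i-z_i-\lambda_1(r_i-l_i)\}^2+\frac{\lambda_1(4\lambda_1-\delta)}3N+\lambda_1\sum_iQ(m_i),\tag{3}$$

*where $Q(m)=(\delta-\lambda_1)(m^2-1)/6-\lambda_2(m-1)/2$.*

*Suppose further that $\theta=\lambda_1/\delta>1/4$, that $m$ is the unique positive integer nearest to $a(\theta)\lambda_2/\delta$, and that $m$ divides $p$. Then the global minimizer is unique. Its clusters are the consecutive blocks $C$ of size $m$, and*

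$$\hat\beta_j=\bar z_C+(1-2\theta)_+(z_j-\bar z_C),\qquad j\in C.\tag{4}$$

Identity (3) explains the constant 1/4. The last term asks all neighborhoods to have one size. That can be achieved, away from the ends, either by a sliding window or by disjoint blocks. The sign of $4\lambda_1-\delta$ decides between them.

## 3 Computation

Complete clusters can be found by optimal partitioning (Jackson et al., 2005). The cost of one block is the convex problem

$$H_{ij}=\min_\beta\Big\{\frac12\sum_{k=i}^j(\beta_k-z_k)^2+\lambda_1\sum_{i\le k<k'\le j}(|\beta_k-\beta_{k'}|-\lambda_2)\Big\},$$

which is known to reduce to isotonic regression (Lin et al., 2019).

**Algorithm 1.**

*Step 1 (Blocks).* Compute $H_{ij}$ for all $i\le j$.

*Step 2 (Partition).* Put $H^*_0=0$ and $H^*_j=\min_{i\le j}(H^*_{i-1}+H_{ij})$ for $j=1,\dots,p$.

*Step 3 (Estimate).* Concatenate the block minimizers along a partition attaining $H^*_p$.

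**Proposition 1.** *Algorithm 1 takes $O(p^2)$ arithmetic operations. It returns a global minimizer of (1) whenever some global minimizer has only complete clusters.*

Corollary 1 below verifies this condition when $\theta>1/4$ throughout the range of the data.

## 4 Theory

Let $f$ be a continuous positive density on $[0,1]$, and let $q_j$ be its quantile of order $j/p$.

**Assumption A.** As $p\to\infty$, we have $p\lambda_1\to\kappa\in(0,\infty)$, $\lambda_2\to0$ and $p\lambda_2\to\infty$. For every fixed $M$,

$$\max_{|i-j|\le Mp\lambda_2}|(z_j-z_i)-(q_j-q_i)|=o(\lambda_2).\tag{5}$$

**Lemma 2.** *Let the $\beta^0_j$ be independent with density $f$, and let $\varepsilon\sim N(0,\sigma^2I)$. If $\lambda_2\to0$, $p\lambda_2/\log p\to\infty$ and $n\lambda_2^2/\log p\to\infty$, then (5) holds in probability.*

The results below are deterministic. By passing to almost surely convergent subsequences, they hold in probability in the model of Lemma 2.

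Write $\theta_j=\kappa f(q_j)$, and let $A\subset[0,1]$ be compact. All statements are uniform over indices $j$ with $q_j\in A$ and over global minimizers $\hat\beta$. The cluster containing $j$ is denoted by $C$.

**Theorem 2 (Three phases).** *Under Assumption A, the following hold for (1).*

*(i) If $A\subset(0,1)$ and $\kappa f<1/4$ on $A$, then $\hat\beta_j-z_j$ and $\hat\beta_{j+1}-\hat\beta_j$ are $o(\lambda_2)$.*

*(ii) If $\kappa f>1/4$ on $A$, then $C$ is complete for large $p$, and*

$$|C|=\{a(\theta_j)+o(1)\}\,pf(q_j)\lambda_2,\qquad \hat\beta_j=\bar z_C+(1-2\theta_j)_+(z_j-\bar z_C)+o(\lambda_2).$$

*(iii) If $\kappa f>1/2$ on $A$, then for large $p$ the cluster $C$ is a single group and $\hat\beta_j=\bar z_C$.*

**Corollary 1 (Number of clusters, distortion and computation).** *Suppose also that $\{\kappa f=1/4\}$ has measure zero, and let $K$ be the number of clusters. Then*

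$$\lambda_2K\to\int_{\{\kappa f>1/4\}}\frac{dx}{a(\kappa f)},\qquad \frac{\|\hat\beta-z\|^2}{p\lambda_2^2}\to\frac1{12}\int_{\{\kappa f>1/4\}}\min(1,2\kappa f)^2a(\kappa f)^2f\,dx .$$

*If $\kappa\min f>1/4$, Algorithm 1 returns an exact global minimizer for all large $p$. If $\kappa\min f>1/2$, the number of distinct fitted values is*

$$\frac{1+o(1)}{6p\lambda_1\lambda_2}\int_0^1\frac{dx}{f(x)}.\tag{6}$$

In phase (iii) the output resembles a successful recovery. The groups are large, they are more than $3\lambda_2$ apart, and the estimate equals least squares on the reported grouping. None of these features is therefore evidence that groups exist. The spacing of the groups is proportional to $f$. This is opposite in direction to $K$-means, whose spacing is proportional to $f^{-1/3}$ (Graf and Luschgy, 2000).

For a general penalty $G_\mu$, define

$$\bar s=\int s\,\mu(ds),\qquad g(t)=\int(s-|t|)_+\,\mu(ds),\qquad \theta_\mu=\Big\{2\sup_\omega\int(1-\cos\omega s)\,\mu(ds)\Big\}^{-1}.$$

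The last integral is at most 2, and its long-run average in $\omega$ is 1. Hence $1/4\le\theta_\mu\le1/2$, and the truncated penalty attains the lower bound. One statement below requires

$$g(t)\le\bar s\,\{1-|t|/(3\bar s)\}_+^3\quad\text{for all }t.\tag{7}$$

This holds for all three penalties of Section 2.1. In each case $\mu$ is a contraction about $\bar s$ of the uniform law on $[0,2\bar s]$. Convexity then gives $g(t)\le\bar s\{1-|t|/(2\bar s)\}_+^2$, and $(1-u/k)_+^k$ is nondecreasing in $k$.

**Theorem 3 (Concave penalties).** *Under Assumption A, the following hold for the penalty $G_\mu$.*

*(i) If $A\subset(0,1)$ and $\kappa f<\theta_\mu$ on $A$, then $\hat\beta_j-z_j$ and $\hat\beta_{j+1}-\hat\beta_j$ are $o(\lambda_2)$.*

*(ii) If $A\subset(0,1)$ and $\kappa f>\theta_\mu$ on $A$, there is an $M$ such that, for large $p$, some $i$ with $|i-j|\le Mp\lambda_2$ has $\hat\beta_{i+1}-\hat\beta_i\ge\lambda_2/M$.*

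*(iii) If $\kappa f<1/2$ on $A$, the group containing $j$ has $o(p\lambda_2)$ members.*

*(iv) If (7) holds and $\kappa f>1/2$ on $A$, then for large $p$ the cluster $C$ is a single group, $\hat\beta_j=\bar z_C$, and $|C|=\{6\bar s\theta_j+o(1)\}pf(q_j)\lambda_2$.*

## 5 Examples

The following are evaluations of the formulas above, not simulations.

**Example 1 (Equal spacing).** Let $z_j=j$, $p=60$ and $\lambda_2=4$. At $\lambda_1=0.4$ the minimizer has six clusters of ten coefficients, each contracted to a fifth of its width. At $\lambda_1=0.5$ it has five groups of twelve, with $S=3237.5$.

In the second case the convex estimate is constant. The difference convex iteration of Shen and Huang (2010), run with $\lambda_0=\lambda_1$, starts there and never moves. It reports one group, with $S=8997.5$. Thus the local and global solutions can be far apart when no groups exist.

**Example 2 (Monotone density).** Let $f(x)=2(1+x)/3$, for which convex fusion makes no appreciable split. If $\kappa<3/16$, then $K=o(1/\lambda_2)$. If $\kappa>3/4$, formula (6) gives about $\log 2/(4\kappa\lambda_2)$ groups. Those near 1 have four times as many members as those near 0.

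**Example 3 (Three penalties).** Theorem 3 gives the following values.

| Shape | Gaps open at $\theta=$ | Large groups form at $\theta=$ | Period for $\theta>1/2$ |
|---|---|---|---|
| Truncated $L_1$ | $1/4$ | $1/2$ | $6\theta\lambda_2$ |
| SCAD, $\alpha=1/3.7$ | $\approx0.315$ | $1/2$ | $3(1+\alpha)\theta\lambda_2$ |
| MCP | $\approx0.411$ | $1/2$ | $3\theta\lambda_2$ |

## 6 Discussion

Truncation is introduced to reduce bias between groups, but it also supplies a length scale. Above an explicit threshold the criterion imposes that scale on featureless data. Formula (2) gives a benchmark for a reported grouping: spacings close to $6p\lambda_1\lambda_2f$ are what the penalty produces by itself.

The results have limits. They concern orthonormal designs and global minimizers. The asymptotic theory has $\lambda_2/\lambda_1\to\infty$, so the two parameters must be tuned separately, also for SCAD and MCP. The critical value $\theta=\theta_\mu$ is not treated. For SCAD and MCP with $\theta_\mu<\theta\le1/2$, we prove that gaps open but do not identify the pattern.

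## 7 Technical proofs

### Proof of Lemma 1

Consider two separate changes: replace $\hat\beta_i$ by $\hat\beta_j$, or replace $\hat\beta_j$ by $\hat\beta_i$. In the sum of the two increments of $S$, terms involving a third index cancel. Hence

$$(\hat\beta_j-\hat\beta_i)(z_j-z_i)-2\lambda_1G_\mu(\hat\beta_j-\hat\beta_i)\ge0,$$

which rules out $\hat\beta_j<\hat\beta_i$ for $i<j$. Next replace $\hat\beta_i$ by $z_i$. The loss falls by $(\hat\beta_i-z_i)^2/2$. Only penalty terms of linked pairs can rise, each by at most $\lambda_1\lambda_2$. ∎

### Proof of Theorem 1

Let $N_2$ be the number of links and $N_3$ the number of triangles. Since $\beta$ is nondecreasing, a link between $i<k$ forces all pairs in $[i,k]$ to be linked. Therefore

$$\sum_{\text{links }i<k}(k-i)=N_2+N_3,\qquad \sum_i\binom{r_i}2=\sum_i\binom{l_i}2=N_3,\qquad \sum_il_ir_i=N_3+N.$$

Put $v_i=r_i-l_i$. Using $\sum r_i=\sum l_i=N_2$, we obtain

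$$\|v\|^2=2(N_2+N_3-N),\qquad \sum_i(m_i^2-1)=6(N_2+N_3)+2N.$$

Also $\sum_{\text{links }i<k}(\beta_k-\beta_i)=-v^T\beta$, and likewise $-v^Tz=\delta(N_2+N_3)$. Completing the square gives

$$S(\beta)-\lambda_1\lambda_2\binom p2=\tfrac12\|\beta-z-\lambda_1v\|^2+\lambda_1(\delta-\lambda_1)(N_2+N_3)+\lambda_1^2N-\lambda_1\lambda_2N_2 .$$

Substituting for $N_2+N_3$ and $N_2=\sum(m_i-1)/2$ proves (3).

Let $1/4<\theta\le1/2$. Then $Q$ is a convex quadratic with vertex $a(\theta)\lambda_2/\delta$. By Lemma 1 and (3),

$$\min S\ge\lambda_1\lambda_2\binom p2+\lambda_1pQ(m).$$

For the vector (4), bound $G(u)$ by $|u|$ within blocks and by $\lambda_2$ between blocks. The calculation above, applied to the graph of blocks, shows that the resulting upper bound equals this lower bound. Every minimizer therefore has $N=0$, $m_i=m$ and $\beta=z+\lambda_1v$, which is (4).

For $\theta>1/2$, let $S'$ be the criterion with parameters $(\delta/2,\,2\theta\lambda_2)$. The product of the parameters is unchanged, so $S\ge S'$. The case just proved applies to $S'$ with the same $m$. The differences of its unique minimizer are zero or at least $2\theta\lambda_2$, so $S=S'$ there. ∎

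### Proof of Proposition 1

For any partition into consecutive blocks, $S(\beta)-\lambda_1\lambda_2\binom p2$ is at most the sum of the block objectives. Equality holds if the blocks are the clusters of $\beta$ and these are complete. This proves optimality.

The minimizer for a block is nondecreasing, by the argument of Lemma 1. Completing the square shows that it is the isotonic regression of $z_k+\lambda_1(i+j-2k)$. Thus $H_{ij}$ is half the isotonic residual sum of squares of $(z_k-2\lambda_1k)_{i\le k\le j}$, plus terms available from prefix sums. For fixed $i$, one pass of pooling adjacent violators gives these residual sums for all $j$ in $O(p)$ operations. ∎

### Proof of Lemma 2

Corresponding order statistics of $z$ and $\beta^0$ differ by at most $\|X^T\varepsilon/n\|_\infty=o_P(\lambda_2)$. The order statistics of $\beta^0$ are the images of uniform order statistics $u_j$ under the quantile function of $f$. Represent the $u_j$ by normalized sums of exponential variables. Bernstein's inequality and a union bound give

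$$\max_{|i-j|\le Mp\lambda_2}|u_j-u_i-(j-i)/p|=O_P\{(\lambda_2\log p/p)^{1/2}+\log p/p\}=o_P(\lambda_2).$$

Also $\max_j|u_j-j/p|=o_P(1)$. The quantile function has a uniformly continuous derivative, so (5) follows. ∎

### Proof of Theorems 2 and 3

We take a local limit, classify it, and return to finite $p$. To obtain uniformity, it suffices to verify each conclusion along a subsequence of an arbitrary sequence of minimizers and indices $j_p$ with $q_{j_p}\to x_0\in A$.

**Step 1 (Local limits).** By (5), an interval of length $t\lambda_2$ contains $O\{(t+1)p\lambda_2\}$ of the $z_j$, uniformly in $t$. Let $D_p=\max_i|\hat\beta_i-z_i|/\lambda_2$. Linked indices satisfy $|z_i-z_j|\le(2D_p+1)\lambda_2$, so Lemma 1 gives $D_p^2=O(D_p+1)$. Hence $D_p\le D$ for a constant $D$.

Put $\theta=\kappa f(x_0)$, $h=1/\{pf(x_0)\lambda_2\}$, and

$$x_i=(i-j_p)h,\qquad \zeta_i=(z_i-z_{j_p})/\lambda_2,\qquad b_i=(\hat\beta_i-z_{j_p})/\lambda_2.$$

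Then $h\to0$, and $\zeta_i-x_i\to0$ uniformly for bounded $x_i$. Up to a constant,

$$\frac{hS}{\lambda_2^2}=\frac h2\sum_i(b_i-\zeta_i)^2-\theta^{(p)}h^2\sum_{i<k}g(b_k-b_i),\qquad\theta^{(p)}\to\theta .$$

Along a subsequence, $[x_1,x_p]$ tends to an interval $I$ that is $\mathbb R$ or a closed half-line. It is $\mathbb R$ if $0<x_0<1$. By Helly's theorem we may assume that the step functions $x_i\mapsto b_i$ converge, at its continuity points, to a nondecreasing $b$ on $I$ with $|b(x)-x|\le D$.

For a bounded interval $J\subset I$ and $u\in I$, define

$$\mathcal E_J(b)=\frac12\int_J(b-x)^2dx-\theta\iint_{x<y\text{ in }J}g\{b(y)-b(x)\},\qquad \chi(u)=\theta\iint_{x<u<y}g\{b(y)-b(x)\}.$$

The function $\chi$ is bounded, and it vanishes at a finite endpoint of $I$. Define also

$$W(t)=\theta\int_Ig\{t-b(y)\}\,dy,\qquad U_x(t)=\tfrac12(t-x)^2-W(t).$$

Because $g$ is Lipschitz with bounded support, dominated convergence transfers two properties from the finite problem.

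**(P1)** Let $\tilde b$ agree with $b$ outside a bounded interval and be bounded and piecewise monotone on it. Then $\mathcal E_J(\tilde b)\ge\mathcal E_J(b)$ for all sufficiently large $J$.

**(P2)** If $x_i\to x$ and $b_i\to t$ along a subsequence, then $t$ minimizes $U_x$. In particular, $b(x)$ minimizes $U_x$ for almost every $x$.

For (P1), replace $b_i$ by $\tilde b(x_i)$ on the interval. For (P2), move the single coordinate $b_i$. Since $g\ge0$, (P1) implies, for any bounded piecewise monotone $\tilde b$ on $[u,v]$,

$$\mathcal E_{[u,v]}(b)\le\mathcal E_{[u,v]}(\tilde b)+\chi(u)+\chi(v).\tag{8}$$

Finally, let $F(t)=\sup\{x\in I:b(x)\le t\}$, with $\sup\emptyset=\inf I$. Then $\nu=dF$ is the image of Lebesgue measure under $b$, and $W=\theta g*\nu$. Put $V(t)=t^2/2-W(t)$.

**Step 2 (The threshold $\theta_\mu$).** Let $I=\mathbb R$ and $\phi(t)=F(t)-t$, so that $|\phi|\le D$. Define

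$$\mathcal M\phi=\phi+\theta g''*\phi=(1-2\theta)\phi+\theta\int\{\phi(\cdot+s)+\phi(\cdot-s)\}\,\mu(ds).$$

This symmetric operator has Fourier multiplier $\rho(\omega)=1-2\theta\int(1-\cos\omega s)\mu(ds)$, and $\inf\rho=1-\theta/\theta_\mu$. Since $W'=\theta g''*\phi$, we have $V'=F-\mathcal M\phi$ almost everywhere.

Let $V^{**}$ be the convex envelope of $V$. By (P2), for almost every $x$ it touches $V$ at $b(x)$ and has $x$ as a subgradient there. Hence $(V^{**})'=F$ almost everywhere. The function $\Pi=V-V^{**}$ is therefore nonnegative and Lipschitz, vanishes $\nu$-almost everywhere, and satisfies $\Pi'=-\mathcal M\phi$.

*Suppose $\theta<\theta_\mu$.* Let $\eta(t)=e^{-2\epsilon|t|}$ with $2\epsilon D\le1$. Integration by parts, with $d\phi=d\nu-dt$, gives

$$\int\eta\phi\,\mathcal M\phi\,dt=\int\Pi\,d(\eta\phi)=\int\Pi\,(\eta'\phi-\eta)\,dt\le0 .$$

A shift by at most 1 changes $\eta^{1/2}$ by a factor between $e^{-\epsilon}$ and $e^\epsilon$. By Cauchy–Schwarz and Plancherel's theorem, the left side is at least

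$$\{1-\theta/\theta_\mu-2\theta(e^\epsilon-1)\}\int\eta\phi^2dt .$$

Taking $\epsilon$ small gives $\phi=0$, so $b(x)=x$. Monotone functions converge locally uniformly to a continuous limit. This proves part (i) of both theorems.

*Suppose $\theta>\theta_\mu$* and that Theorem 3(ii) fails. We can then choose the sequence so that $b_{i+1}-b_i\to0$ uniformly for bounded $x_i$. Every real $t$ is a limit of fitted values, so (P2) gives $\Pi\equiv0$. Thus $\mathcal M\phi=0$.

Choose $\omega$ with $\rho(\omega)<0$. On $[-T,T)$, let $\tilde F$ be $t+\omega^{-1}\sin\omega t$ clipped to $[F(-T),F(T)]$. Elsewhere let $\tilde F=F$. Then $\tilde F$ is nondecreasing. Let $\tilde b$ be its inverse, and put $\xi=\tilde F-F$.

Replacing $b$ by $\tilde b$ changes the loss by $\frac12\int\{(\phi+\xi)^2-\phi^2\}dt$, as is seen by integrating $x-t$ over the signed region between the two graphs. It changes the interaction by $-\int W\,d\xi-\frac\theta2\iint g(t-t')\,d\xi(t)\,d\xi(t')$. After integration by parts, the total change is

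$$\int\xi\,\mathcal M\phi+\frac12\int\xi\,\mathcal M\xi=\frac12\int\xi\,\mathcal M\xi .$$

On $[-T,T]$, except within a bounded distance of the ends, $\xi=\omega^{-1}\sin\omega t-\phi$ and $\mathcal M\xi=\rho(\omega)\omega^{-1}\sin\omega t$. Symmetry of $\mathcal M$ and $\mathcal M\phi=0$ give $\rho(\omega)\int_{-T}^T\phi\sin\omega t\,dt=O(1)$. Hence the change is $\rho(\omega)T/(2\omega^2)+O(1)$. This is negative for large $T$, contradicting (P1). Theorem 3(ii) follows.

For Theorem 3(iii), allow any $I$. A group of order $p\lambda_2$ containing $j_p$ would produce an atom $t$ of $\nu$. By (P2), $V'$ would jump at $t$ by at least $\nu\{t\}$. But $V''\le dt+2\theta\nu$ as measures, which forces $\theta\ge1/2$.

**Step 3 (Periodicity).** We treat two cases, each with a quadratic $e$ minimized at a point $a$.

- Case 1: $G_\mu=G$ and $1/4<\theta\le1/2$. Put $e(t)=\theta(1-\theta)t^2/6-\theta t/2$, so $a=a(\theta)$.
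- Case 2: (7) holds and $\theta>1/2$. Put $e(t)=t^2/24-\theta\bar st/2$, so $a=6\theta\bar s$.

We claim that $I$ is tiled by intervals of length $a$, and that inside the tile with center $c$,

$$b(x)=c+(1-2\theta)_+(x-c).\tag{9}$$

Let $\Delta(J)=\mathcal E_J(b)-e(a)|J|$. Divide a long interval $J=[u,v]$ into $\lfloor|J|/a\rfloor$ equal cells, of length $a'=a+O(1/|J|)$. Define $\tilde b$ on each cell by (9). Use $g\ge0$ between cells and, in Case 1, $g(t)\ge1-|t|$ within cells. Direct integration gives $\mathcal E_J(\tilde b)\le e(a')|J|$. By (8),

$$\Delta([u,v])\le\chi(u)+\chi(v)+O\{1/(v-u)\}.\tag{10}$$

In particular, $\Delta$ is bounded above on long intervals. In each case we write $\Delta$ as a sum of nonnegative terms, and deduce that $\liminf\chi=0$ at each infinite end of $I$. Then (10) yields intervals

$$J_k\uparrow I\quad\text{with}\quad\Delta(J_k)\to0.\tag{11}$$

*Case 1.* Call $x,y$ linked if $|b(x)-b(y)|<1$. Let $l_J(x)$ and $r_J(x)$ be the lengths of the parts of $J$ linked to $x$ on its left and right. Let $N_J$ be the volume of the nontransitive triples $x<y<y'$ in $J$, and $N_3$ that of the triangles. As in Theorem 1,

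$$\iint_{\text{links }x<y}(y-x)=\tfrac12\int r_J^2=\tfrac12\int l_J^2=N_3,\qquad\int l_Jr_J=N_3+N_J.$$

The same completion of the square gives

$$\Delta(J)=\frac12\int_J\{b-x-\theta(r_J-l_J)\}^2+\frac{\theta(4\theta-1)}3N_J+\frac{\theta(1-\theta)}6\int_J(l_J+r_J-a)^2 .\tag{12}$$

Thus $N_I<\infty$. Put $R(x)=x+r_I(x)$ and $L(x)=x-l_I(x)$. Both are nondecreasing and within $2D+1$ of $x$.

A linked pair $y<R(x)<y'$ has $b(y')\ge b(x)+1$, and hence $y>x$. It therefore forms a nontransitive triple with $x$. Consequently $\int_I\chi\{R(x)\}dx\le\theta N_I<\infty$, and (11) holds.

On a fixed bounded set, $l_{J_k}=l_I$ and $r_{J_k}=r_I$ for large $k$. By (12), $N_I=0$, and almost everywhere

$$R-L=a,\qquad b=x+\theta(R+L-2x).$$

Now $N_I=\int_I\int_x^{R(x)}\{R(y)-R(x)\}\,dy\,dx$. So for almost every $x$, $R$ is constant on $[x,R(x))$. By symmetry, $L$ is constant on $(L(x),x]$. Since $R-L=a$, both are constant on $(L(x),R(x))$.

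Two such intervals must coincide if they intersect. They have length $a$, and their closures cover almost all of $I$. Hence they tile $I$, and (9) follows.

*Case 2.* Let $\nu_J$ be the image under $b$ of Lebesgue measure on $J$. Let $\bar\nu_J$ be its convolution with the uniform law on $[-a/2,a/2]$. Let $\bar b_J$ be the nondecreasing function on $J$ with image measure $\bar\nu_J$. Translating so that $J$ is centered at zero, monotonicity gives

$$\frac12\int_J(b-x)^2=\frac12\int t^2d\nu_J+\frac{|J|^3}{24}-\frac14\iint|t-t'|\,d\nu_J\,d\nu_J ,$$

and the same formula holds for $\bar b_J$ and $\bar\nu_J$. For independent $Z,Z'$ uniform on $[-a/2,a/2]$,

$$EZ^2=a^2/12,\qquad E|t+Z-Z'|=|t|+\tfrac a3(1-|t|/a)_+^3 .$$

Subtracting the two formulas and using $e(a)=-a^2/24$, we obtain

$$\Delta(J)=\frac12\int_J(\bar b_J-x)^2+\iint_{x<y\text{ in }J}P\{b(y)-b(x)\},\qquad P(t)=\frac a6\Big(1-\frac ta\Big)_+^3-\theta g(t).\tag{13}$$

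Here $P(0)=0$. By (7) and $a>3\bar s$, $P$ is nonnegative, is positive on $(0,a)$, and is at least a positive multiple of $t$ on $[0,3\bar s]$. Since $g$ vanishes beyond $3\bar s$, the function $tg(t)$ is at most a constant times $P(t)$. Therefore

$$\int\chi\{F(t)\}\,dt=\theta\iint_{x<y}\{b(y)-b(x)\}\,g\{b(y)-b(x)\}<\infty,$$

and (11) holds.

Let $\bar F(t)=a^{-1}\int_{t-a/2}^{t+a/2}F$. On a fixed bounded set, $\bar b_{J_k}$ is the inverse of $\bar F$ for large $k$. So (13) has two consequences. First, $\bar F(t)=t$ on $I$, and $d\bar F$ is Lebesgue measure on $I$. Second, distinct support points of $\nu$ are at least $a$ apart.

The intervals of length $a$ centered at the atoms of $\nu$ therefore tile $I$, and each atom has mass $a$. At an atom $c$ we have $F(c)=\bar F(c+a/2)=c+a/2$. This proves (9).

**Step 4 (No stray coefficients).** The support of $\nu$ consists of intervals of width $w=(1-2\theta)_+a<1$, separated by gaps of length $\gamma=a-w>1$. In Case 2 the last inequality holds because (7) forces $3\bar s\ge1$. We show that, for $x\in I$, every minimizer of $U_x$ lies in this support.

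Translate so that a gap is $(0,\gamma)$, and put $U=U_{\gamma/2}$. This function is symmetric about $\gamma/2$ on $[0,\gamma]$. Since $U_x-U$ is affine, it suffices to prove

$$U(t)>U(0),\qquad 0<t\le\gamma/2.\tag{14}$$

If $\theta\ge1/2$, then $\gamma=a$ and

$$U(t)-U(0)=-\tfrac12t(a-t)+\theta a\{g(0)-g(t)-g(a-t)\}=a\{P(t)+P(a-t)\}>0 .$$

This includes $\theta=1/2$ in Case 1, because $(1-t/3)^3>(1-t)_+$ on $(0,3)$.

If $1/4<\theta<1/2$, then $\gamma=2\theta a\in(1,3)$ and $w=(3-\gamma)/2$. On the gap,

$$U'(t)=t-\frac\gamma2+\frac\gamma2\{\pi(t)-\pi(\gamma-t)\},\qquad \pi(t)=\min\{1,(1-t)_+/w\}.$$

On $[0,\min(1,\gamma/2)]$, $\pi(t)$ is concave and $\pi(\gamma-t)=(1-\gamma+t)_+/w$ is convex. So $U'$ is concave there, and $U'(t)=t$ near zero.

- If $\gamma\le2$, then $U'(\gamma/2)=0$, and concavity gives $U'>0$ on $(0,\gamma/2)$.
- If $\gamma>2$, then $U'<0$ on $[1,\gamma/2)$, so $U$ first rises and then falls on $[0,\gamma/2]$. Moreover $U(\gamma/2)=0>-\gamma/8=U(0)$.

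This proves (14).

It remains to treat points outside the first support interval when $I$ is a half-line, say $[u,\infty)$. Let $t_0$ be the smallest support point. Extending $\nu$ periodically to the left can only increase $W$, and leaves $W(t_0)$ unchanged. So (14) gives $U_u(t)>U_u(t_0)$ on $[u,t_0)$. For $t<u$ we have $U_u(t)\ge U_u(u)$, because $W$ is nondecreasing there. For $x\ge u$ and $t<t_0$, it follows that

$$U_x(t)-U_x(t_0)\ge U_u(t)-U_u(t_0)>0 .$$

**Step 5 (Return to finite $p$).** By (P2) and Step 4, all $b_i$ with bounded $x_i$ lie within $o(1)$ of the support of $\nu$. Since $w<1<\gamma$, those near one support interval form a complete cluster for large $p$. Their positions $x_i$ fill the corresponding tile up to $o(1)$.

Thus $h|C|\to a$, and $\bar\zeta_C$ tends to the center of the tile. Convergence to (9) is uniform on $C$, by monotonicity and confinement to the support interval. This proves Theorem 2(ii) and the size formula in Theorem 3(iv).

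Now let $\theta>1/2$. Relabel $C$ as $\{1,\dots,m\}$ and put $d_k=b_{k+1}-b_k\ge0$. Fitted differences within $C$ are $o(\lambda_2)$, so $G_\mu(u)=\{1-o(1)\}|u|$ for them. Uniformly in $k$, the mean of $\zeta$ over the last $m-k$ indices exceeds its mean over the first $k$ by $mh\{1/2+o(1)\}$. Summation by parts gives

$$\sum_{i\in C}b_i(\zeta_i-\bar\zeta_C)=\{\tfrac12+o(1)\}\,h\sum_kk(m-k)d_k .$$

Replacing every $b_i$ in $C$ by $\bar\zeta_C$ therefore lowers $S/\lambda_2^2$ by at least

$$\frac12\sum_{i\in C}(b_i-\bar\zeta_C)^2+\{\theta-\tfrac12-o(1)\}\,h\sum_kk(m-k)d_k .$$

Optimality forces $b_i=\bar\zeta_C$ on $C$ for large $p$. This proves Theorem 2(iii) and Theorem 3(iv). ∎

### Proof of Corollary 1

Cover the compact null set $\{\kappa f=1/4\}\cup\{0,1\}$ by finitely many relatively open intervals of total length at most $\epsilon$. The complement is a finite union of closed intervals, each governed by part (i) or part (ii) of Theorem 2.

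On an interval of the first kind, no cluster ends for large $p$, and $\hat\beta_j-z_j=o(\lambda_2)$. On one of the second kind, the number of clusters is $\sum_j1/|C|+O(1)$. The mean of $(z_j-\bar z_C)^2$ over such a cluster is $\{a(\theta_j)^2/12+o(1)\}\lambda_2^2$. These give Riemann sums for the two integrals.

Summing (5) gives $z_j-z_i=q_j-q_i+o(1)$ for all $i,j$. Successive clusters are at least $\lambda_2$ apart, and $|\hat\beta_j-z_j|\le D\lambda_2$. Hence the covering intervals contribute $O(\epsilon)+o(1)$ to each normalized quantity. Letting $\epsilon\to0$ proves both limits.

The remaining claims follow from Theorem 2 with $A=[0,1]$, together with Proposition 1 and (2). ∎
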